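\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\DoF}{\mathrm{DoF}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}

\title{An Exact Criterion for $1/(D+1)$ Degrees of Freedom under Symmetric
Neighboring Interference when $K\geq 2(D+1)$ or $D\leq 2U$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a wireless ring of $K$ users in which every receiver hears its own transmitter, the $D$ transmitters after it and the $U$ before it, where $U\leq D$ and $D+U\leq K-2$. The channel gains are constant and unknown to the transmitters. This network motivates index coding with symmetric neighboring interference, and the index coding bound of Maleki, Cadambe and Jafar limits each user to $1/(D+1)$ degrees of freedom. We determine exactly when this bound is met, provided that $K\geq 2(D+1)$ or $D\leq 2U$. It is met if and only if $K(D-U)\geq (D+1)^2$ or $K^2-N(D+1)(K-D-1)\in\{\gamma^2,N\gamma^2\}$, where $N=\lfloor K/(U+1)\rfloor$ and $\gamma=\gcd(K,D+1)$. Both conditions are sufficient without the proviso. The converse holds for all coding schemes, linear or not, and no bound on index coding capacity can imply it. Its proof extracts two commuting linear operators from an arbitrary optimal scheme and classifies the algebraic curves that can relate them. When both conditions fail, we prove a strict loss but do not determine its size.
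\end{abstract}

\section{Introduction and Background}
\label{sec1}
In index coding, introduced by Birk and Kol \cite{BK}, one sender broadcasts to receivers that already hold some of the messages. The broadcast rate $\beta$ is the infimum of the number of broadcast symbols per message symbol, and $1/\beta$ is the capacity. In topological interference management (TIM), separate transmitters share a wireless medium and know only which links are present. Jafar \cite{TIM} showed that the degrees of freedom (DoF) of a TIM network are at most the capacity of the index coding problem in which each receiver holds the messages that it does not hear. He also showed that the two problems have the same linear solutions over a given field.

For the ring networks below, this correspondence has been used to study the wireless problem through index codes. We return to the wireless problem and ask when its basic outer bound is the true answer.

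\subsection{Networks with symmetric neighboring interference}
Throughout, $0\leq U\leq D$ and $D+U\leq K-2$. The second inequality says that no receiver hears every transmitter. With symmetric neighboring interference (SNI), the interferers of receiver $k\in\mathbb{Z}_K$ are
\[
I_k=\{k-U,\dots,k-1\}\cup\{k+1,\dots,k+D\}.
\]
In each use of the \emph{wireless network}, receiver $k$ observes
\begin{equation}
\label{channel}
\mathbf{y}_k=h_{kk}\mathbf{x}_k+\sum_{j\in I_k}h_{kj}\mathbf{x}_j+\mathbf{z}_k .
\end{equation}
The complex inputs have average power at most $P$, and the noise is white Gaussian of unit variance. The gains are constant in time, and their moduli lie in a fixed compact subinterval of $(0,\infty)$ that contains $1$. Only the receivers know them. Each transmitter has an independent message, and a code must be reliable for every choice of the gains. If $C(P)$ is the symmetric capacity, we put
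\[
\DoF(K,D,U)=\limsup_{P\to\infty}\frac{C(P)}{\log P}.
\]
The \emph{wired network} \cite{TIM} is \eqref{channel} over a finite field, with nonzero gains and no noise. Its capacity is measured in field symbols per channel use.

\subsection{Review of the known bounds}
Maleki \textit{et al.} \cite{MCJ} proved that $\beta\geq D+1$ for the SNI index coding problem, and that this bound is approached as $K\to\infty$. Hence
\begin{equation}
\label{outer}
\DoF(K,D,U)\leq\frac1\beta\leq\frac{1}{D+1}.
\end{equation}
Blasiak \textit{et al.} \cite{BKL} proved that $\beta=K/\lfloor K/2\rfloor$ for $D=U=1$, so the bound can be loose on a finite ring.

Vaddi and Rajan attained the bound for $U+1=\gcd(K,D+1)$ \cite{VR1}. In \cite{VR2}, the starting point of this paper, they gave codes over every field for all parameters. The rate $R_{airm}(K,D,U)$ of these codes is found by a Euclidean search over the message dimensions up to $\lfloor K/(U+1)\rfloor$. It equals $D+1$ only if $U+1\leq\gcd(K,D+1)$. Further bounds appear in \cite{VR3,VR4}. Atkins \cite{At} solved a related flow problem on sufficiently long clock networks.

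Converses that go beyond index coding are known when the gains change at every channel use \cite{NA,DJ}. They rely on this variation and do not apply to constant gains.

\subsection{Review of the related algebraic results}
The correspondence between periodic difference operators and algebraic curves goes back to van Moerbeke and Mumford \cite{vMM} and to Krichever. In \cite{Kr}, Krichever showed, under a coprimality assumption, that an operator all of whose solutions are periodic has a commuting partner. Our construction of codes from curves, and the two operators in our converse, are modeled on these works.

The equation $(a+b)^2=Nab+1$ and curves attached to its solutions were found by Gonz\'alez Anaya, Gonz\'alez and Karu \cite{GGK} in their study of blowups of toric surfaces. They classified such curves under an assumption on the number of lattice points in a triangle. Inagawa and Kurano \cite{IK} proved that a lattice point condition is necessary in a closely related problem in characteristic zero. Section \ref{sec3} is a counterpart of these results in other coordinates, and we prove it directly because the hypotheses differ. The main new step of this paper is the information-theoretic converse in Section \ref{sec4}.

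\subsection{Contributions}
Let $N=\lfloor K/(U+1)\rfloor$ and $\gamma=\gcd(K,D+1)$, and consider the conditions
\begin{align}
\label{condA}
&K(D-U)\geq (D+1)^2,\\
\label{condB}
&K^2-N(D+1)(K-D-1)\in\{\gamma^2,\,N\gamma^2\}.
\end{align}

\begin{theorem}
\label{main}
If \eqref{condA} or \eqref{condB} holds, then $\DoF(K,D,U)=1/(D+1)$. If neither holds, and $K\geq 2(D+1)$ or $D\leq 2U$, then $\DoF(K,D,U)<1/(D+1)$.
\end{theorem}

The theorem has the following consequences.
\begin{itemize}
\item For each pair $(D,U)$, it lists all ring sizes $K\geq 2(D+1)$ at which the outer bound is met. For $D\leq 2U$ it lists all ring sizes.
\item In the same range, whenever any scheme approaches the outer bound, so do linear schemes. Lattice codes, random codes and power control add no further cases.
\item The first inequality of \eqref{outer} can be strict for SNI. For $(K,D,U)=(7,2,1)$, the index coding capacity is $1/3$ and the DoF is smaller.
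\end{itemize}

Section \ref{sec2} constructs codes from polynomials. Section \ref{sec3} decides which of these polynomials exist when \eqref{condA} fails. Section \ref{sec4} recovers such a polynomial from an arbitrary scheme. Section \ref{sec5} proves Theorem \ref{main} and gives examples, and Section \ref{sec6} states what remains open.

User indices are read modulo $K$, and a set of users $[i,j]$ means $\{i,i+1,\dots,j\}$. We write
\[
q=D+1,\quad u=U+1,\quad r=D-U,\quad T=K-q .
\]
Then $u\leq T$, $K\geq 2u$, and \eqref{condA} is equivalent to $uK\leq qT$.

\section{Vector Linear Codes: Achievability Results}
\label{sec2}
A \emph{linear code} of dimension $n$ and length $\lambda$ consists of complex $\lambda\times n$ matrices $V_j$ and $n\times\lambda$ matrices $B_k$ such that $B_kV_k$ is the identity and $B_kV_j=0$ for $j\in I_k$. Its rate is $\lambda/n$. If transmitter $j$ precodes with $V_j$ and receiver $k$ applies $B_k$, all interference is removed whatever the gains are. Hence $\DoF\geq n/\lambda$.

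\begin{lemma}
\label{code}
Let
\begin{equation}
\label{fform}
f(z,w)=z^n+\sum_{\ell=1}^{n}\ \sum_{\ell u\leq iK\leq \ell T}c_{\ell i}\,z^{n-\ell}w^i
\end{equation}
be a complex polynomial of multiplicity at least $m$ at $(1,1)$. Then there is a linear code of dimension $n$ and length at most $K(n-m)$.
\end{lemma}
\begin{proof}
The polynomial $f(z,y^K)$ has multiplicity at least $m$ at $(1,\omega)$ whenever $\omega^K=1$. Take an irreducible factor, monic of degree $n'$ in $z$, and let $\Gamma$ be its smooth projective curve. By \eqref{fform}, $z/y^u$ is integral over $\mathbb{C}[y]$ and $z/y^T$ is integral over $\mathbb{C}[1/y]$.

A general line bundle on $\Gamma$ whose degree is one less than the genus has no cohomology. Its direct image under $y:\Gamma\to\mathbb{P}^1$ is therefore $\mathcal{O}(-1)^{n'}$. Multiplication by $z/y^u$ maps this bundle to $\mathcal{O}(T-u-1)^{n'}$. Thus multiplication by $z$ has a matrix of the form
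\[
G(y)=\sum_{i=u}^{T}G_iy^i .
\]
The fiber of the direct image at $\omega$ is $\bigoplus_{y(Q)=\omega}\mathcal{O}_Q/(y-\omega)$. So the corank of $\mathbf{I}-G(\omega)$ is
\[
\sum_{y(Q)=\omega}\min\{\ord_Q(y-\omega),\ord_Q(z-1)\},
\]
which is the multiplicity of the factor at $(1,\omega)$.

Take the direct sum of these matrices over all factors, with repetition. This gives an $n\times n$ matrix $G(y)$ such that every $\mathbf{I}-G(\omega)$ has corank at least $m$. By the discrete Fourier transform, the map
\[
(Lx)_k=x_k-\sum_{i=u}^{T}G_ix_{k-i}
\]
on $(\mathbb{C}^n)^K$ has rank $\lambda\leq K(n-m)$. Factor it through $\mathbb{C}^\lambda$, so that its blocks are $B_kV_j$. For $u\leq i\leq T$ we have $k-i\notin I_k\cup\{k\}$, so these matrices form a linear code.
\end{proof}

\begin{theorem}
\label{surplus}
If \eqref{condA} holds, then for every integer $t\geq1$ there is a linear code of rate at most $D+1+1/t$.
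\end{theorem}
\begin{proof}
We use a standard interpolation argument (see, e.g., \cite{KN}). Put $n=tK$ and $m=tT-1$. For fixed $i\geq1$, the allowed $\ell$ in \eqref{fform} are the integers from $iK/T$ to $\min(n,iK/u)$. Call these pairs $(\ell,i)$ row $i$.

From $uK\leq qT$ we get $K/u-K/T\geq K/q$. Hence, for $1\leq e\leq m$, row $i$ has at least $e$ points if
\[
eq/K\leq i\leq tT-eT/K .
\]
At least $tT-e=m-e+1$ integers $i$ satisfy this. So there are $m$ distinct rows with at least $m,m-1,\dots,1$ points, respectively. A polynomial in $(\ell,i)$ of degree less than $m$ that vanishes on them is divisible by the equation of each row in turn, and so is zero.

Every linear functional on $\mathbb{C}[z,w]/(z-1,w-1)^m$ sends $z^{n-\ell}w^i$ to a polynomial in $(\ell,i)$ of degree less than $m$. The allowed monomials therefore span this quotient, and the $c_{\ell i}$ can be chosen to give $f$ multiplicity at least $m$. Lemma \ref{code} gives rate at most $K(n-m)/n=q+1/t$.
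\end{proof}

When \eqref{condA} fails, other coordinates are more convenient. Let $\F$ be a field, and in $\F[\xi,\eta]$ put
\[
\zeta=1-\xi,\qquad w=1-\xi\eta .
\]
These are local coordinates at $(\xi,\eta)=(1,1)$. For real $\kappa\geq1$, let $\ord_\kappa g$ be the least value of $i+\kappa k$ over the monomials $\zeta^iw^k$ in the power series of $g$. This is a valuation, and it is nondecreasing in $\kappa$. Since $1-\eta=(w-\zeta)/(1-\zeta)$, it is unchanged when $\xi$ and $\eta$ are exchanged.

If $w\nmid g$, then $g(\xi,1/\xi)$ is a nonzero Laurent polynomial that vanishes at $\xi=1$ to order at least $\ord_\kappa g$. Let $\operatorname{width}(g)$ be the difference between its largest and smallest exponents. Then
\begin{equation}
\label{width}
\ord_\kappa g\leq\operatorname{width}(g).
\end{equation}

\begin{definition}
Let $a,b\geq1$ be integers. A polynomial $g\in\F[\xi,\eta]$ has \emph{type} $(a,b;\kappa)$ if its monomials $\xi^i\eta^j$ satisfy $bi+aj\leq ab$, if $w\nmid g$, and if $\ord_\kappa g\geq a+b$. We also assign the type $(1,0;\kappa)$ to $1-\xi$.
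\end{definition}

For such $g$, the exponents of $g(\xi,1/\xi)$ lie between $-b$ and $a$. After scaling $g$, we therefore have
\begin{equation}
\label{normal}
g(\xi,1/\xi)=\xi^{-b}(1-\xi)^{a+b}.
\end{equation}
We always use this scaling. The coefficient of $\eta^b$ is then $1$, and that of $\xi^a$ is $(-1)^{a+b}$.

\begin{lemma}
\label{exact}
Suppose that a complex polynomial $g$ has type $(a,b;K/u)$ with $a/b=T/q$. Then there is a linear code of rate $D+1$.
\end{lemma}
\begin{proof}
Put $n=a+b$, $z=1-\eta$ and
\[
f(z,w)=(-1)^n\eta^a\,g\big((1-w)/\eta,\ \eta\big).
\]
The monomial $\xi^i\eta^j$ contributes a multiple of $(1-w)^i(1-z)^{a+j-i}$. Hence $f$ is a polynomial, monic of degree $n$ in $z$, of multiplicity at least $a$ at $(1,1)$.

Give $z$ and $w$ the weights $T$ and $K$. This contribution then has weight $aT+iq+jT\leq nT$. So every monomial $z^{n-\ell}w^k$ of $f$ has $kK\leq\ell T$. Also $\ord_{K/u}f\geq n$, which gives $\ell u\leq kK$. Lemma \ref{code} yields rate at most $Kb/n=q$, and \eqref{outer} gives equality.
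\end{proof}

\section{Existence of Polynomials of a Given Type}
\label{sec3}
In this section $N\geq2$ is any integer. For $p=(a,b)$ and $p'=(a',b')$, put
\begin{align*}
\Phi(p)&=(a+b)^2-Nab,\\
B(p,p')&=aa'+bb'-(N-2)ab'.
\end{align*}
Then $B(p,p)=\Phi(p)$ and $B(p',p)=B(p,p')+(N-2)\det(p,p')$, where $\det(p,p')=ab'-ba'$.

\begin{definition}
Let $p_0=(1,0)$, $p_1=(N-1,1)$ and
\[
p_{i+1}=\frac{N}{\Phi(p_i)}\,p_i-p_{i-1}.
\]
For $N=2$ the sequence stops at $p_1=(1,1)$, and for $N=3$ it stops at $p_2=(1,1)$.
\end{definition}

\begin{lemma}
\label{pell}
The vectors $p_i$ have the following properties.
\begin{enumerate}
\item For even $i$, $\Phi(p_i)=1$ and the coordinate sum of $p_i$ is $\pm1$ modulo $N$. For odd $i$, $\Phi(p_i)=N$ and the coordinate sum is $0$ modulo $N$.
\item $\det(p_i,p_{i+1})=B(p_i,p_{i+1})=1$.
\item Every $p_i$ lies in the cone $a\geq b\geq0$. Every integer vector with $a\geq b\geq1$ and $\Phi>0$ is a nonnegative integer combination of two consecutive $p_i$.
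\item The coprime pairs $a\geq b\geq1$ with $\Phi(a,b)\in\{1,N\}$ are exactly the $p_i$ with $i\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1 and 2 hold for $p_0$ and $p_1$. Suppose that $\det(p,p')=B(p,p')=1$, so that $B(p',p)=N-1$. Let $p''=ep'-p$ with $e\Phi(p')=N$. Then $\det(p',p'')=1$, $B(p',p'')=N-(N-1)=1$ and $\Phi(p'')=\Phi(p)$. Parts 1 and 2 follow by induction, since $e$ alternates between $1$ and $N$.

Part 3 is clear for $N\leq3$. For $N\geq4$, write $\Phi=(a-\theta b)(a-b/\theta)$ with $\theta\geq1$. The two factors have a common sign at each $p_i$. This sign does not change with $i$, because $B(p,p')+B(p',p)=N>0$ for consecutive vectors. So all $p_i$ lie in the half-plane $a>\theta b$, in which they turn counterclockwise from $(1,0)$. They are distinct lattice points on which $\Phi$ is bounded, so their directions tend to the ray $a=\theta b>0$. A vector with $a\geq b\geq1$ and $\Phi>0$ has $a>\theta b$. It therefore lies between two consecutive $p_i$, and these form a basis of $\mathbb{Z}^2$.

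For part 4, note that for $\alpha,\alpha'\geq1$,
\[
\Phi(\alpha p_i+\alpha'p_{i+1})=\alpha^2\Phi(p_i)+\alpha\alpha'N+\alpha'^2\Phi(p_{i+1})>N.\qedhere
\]
\end{proof}

\begin{lemma}
\label{exist}
If $p_i=(a,b)$, then a polynomial of type $(a,b;N)$ exists over every field.
\end{lemma}
\begin{proof}
Let $i\geq1$, $n=a+b$ and $e=n\bmod N$. Since $a$ and $b$ are coprime, Pick's formula gives $(ab+n+3)/2$ allowed monomials. The requirement $\ord_Ng\geq n$ imposes
\[
\sum_{k\geq0}\max(n-kN,0)=\frac{n^2+Nn+e(N-e)}{2N}
\]
linear conditions. By Lemma \ref{pell}, $\Phi(a,b)+e(N-e)=N$, so this number is $(ab+n+1)/2$. A nonzero solution $g$ therefore exists.

Write $g=w^kg'$ with $w\nmid g'$. With the weights $b$ and $a$ for $\xi$ and $\eta$, the degree of $g'$ is at most $ab-kn$. So \eqref{width} gives $n-kN\leq n-kn^2/(ab)$. As $n^2>Nab$, this forces $k=0$.
\end{proof}

\begin{theorem}
\label{class}
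Let $\F$ have characteristic zero. Let $\kappa\geq2$ and $N=\lfloor\kappa\rfloor$, and let $a,b\geq1$ satisfy $\kappa ab<(a+b)^2$. A polynomial of type $(a,b;\kappa)$ exists if and only if
\[
\Phi(a,b)/\gcd(a,b)^2\in\{1,N\}.
\]
\end{theorem}
\begin{proof}
By symmetry, assume $a\geq b$. By Lemma \ref{pell}, the condition says that $(a,b)$ is a multiple of some $p_i$. In that case, take a power of the polynomial in Lemma \ref{exist}.

Suppose that the condition fails and that $g$ has type $(a,b;\kappa)$. Since $\Phi(a,b)>0$, there are consecutive vectors $p=(a_1,b_1)$ and $p'=(a_2,b_2)$ of the sequence such that
\[
(a,b)=\alpha p+\alpha'p',\qquad\alpha,\alpha'\geq1 .
\]
Let $g_1$ and $g_2$ be their polynomials from Lemma \ref{exist}, and put
\[
E=g_1^{\alpha}g_2^{\alpha'}-g .
\]
We have $\ord_\kappa E\geq a+b$, and $w$ divides $E$ by \eqref{normal}. We bound the power of $w$ in $E$ from above and from below.

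Give $\xi$ and $\eta$ the weights $b_1$ and $a_1$. Since $b_1/a_1<b/a<b_2/a_2$, the leading forms of $g$, $g_2$ and $g_1$ are $\eta^b$, $\eta^{b_2}$ and $\eta^{b_1}\pm\xi^{a_1}$. So $E$ has degree $a_1b$ and leading form
\[
\eta^{\alpha'b_2}\big((\eta^{b_1}\pm\xi^{a_1})^{\alpha}-\eta^{\alpha b_1}\big).
\]
Because $\alpha\neq0$ in $\F$, this form is not divisible by $\xi^{a_1+1}$. Write $E=w^kE'$ with $k\geq1$ and $w\nmid E'$. The leading form of $w$ is $-\xi\eta$, so $k\leq a_1$. With the weights $b_2$ and $a_2$, the same argument shows that $E$ has degree $b_2a$ and that $k\leq b_2$.

These two degrees also bound the exponents in $E'$. Its degree in $\eta$ is at most $b-k(a_1+b_1)/a_1$, and its degree in $\xi$ is at most $a-k(a_2+b_2)/b_2$. From $B(p,p')=1$ we get
\[
\frac{a_1+b_1}{a_1}+\frac{a_2+b_2}{b_2}=N+\frac1{a_1b_2}.
\]
The width of $E'$ is an integer, so it is at most $a+b-kN-1$. But $\ord_\kappa E'\geq a+b-k\kappa$. Together with \eqref{width}, we obtain
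\begin{equation}
\label{kbound}
k(\kappa-N)\geq1,\qquad k\leq\min(a_1,b_2).
\end{equation}

It remains to show that \eqref{kbound} is impossible. Since $\kappa-N<1$, it gives $b_2\geq k\geq2$. Hence $p\neq p_0$ and $b_1\geq1$. Since $1\leq a/b\leq a_1/b_1$,
\begin{equation}
\label{gap}
\kappa-N<\frac ab+\frac ba+2-N\leq\frac{\Phi(p)}{a_1b_1}.
\end{equation}
We also have
\[
b_2\Phi(p)=a_1\det(p,p')+b_1B(p,p')=a_1+b_1 .
\]

\textit{Case (i):} $b_1\geq2$. Then \eqref{gap} and $k\leq b_2$ give $k(\kappa-N)<1/a_1+1/b_1\leq1$.

\textit{Case (ii):} $b_1=1$. If $\Phi(p)=N$, then $a_1=N-1$ and $b_2=1$, which was excluded. So $\Phi(p)=1$, and \eqref{gap} and $k\leq a_1$ give $k(\kappa-N)<1$.

Both cases contradict \eqref{kbound}.
\end{proof}

\section{A Converse for Arbitrary Coding Schemes}
\label{sec4}
\begin{theorem}
\label{converse}
Let $1\leq U\leq D\leq2U$, and suppose that \eqref{condA} fails. If $\DoF(K,D,U)=1/(D+1)$, then there is a polynomial over $\F=\mathbb{Q}$ of type $(a,b;K/u)$ with $a/b=T/q$. If a wired network of characteristic $p$ has symmetric capacity $1/(D+1)$, then there is such a polynomial over $\F=\mathrm{GF}(p)$.
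\end{theorem}

The codebooks of an optimal scheme need not be close to subgroups, so we do not try to linearize them. We work instead with the random variables that can be added to a sum of codewords without raising its entropy. These form groups, and their relative positions carry enough linear structure. The hypotheses of Theorem \ref{converse} are assumed for the whole section.

\subsection{Entropies of sums of codewords}
Set all gains equal to $1$. In the wireless case, take codes indexed by $\nu=1,2,\dots$ with powers $P_\nu\to\infty$, lengths $n_\nu$, vanishing error probabilities and rates $(1+o(1))(\log P_\nu)/q$. Let $X_j\in G_\nu=\mathbb{Z}^{2n_\nu}$ be the codeword of user $j$ with its real coordinates rounded down, and let $L_\nu=n_\nu(\log P_\nu)/q$. In the wired case over $\mathrm{GF}(p^e)$, let $n_\nu\to\infty$, let $X_j\in G_\nu=\mathrm{GF}(p^e)^{n_\nu}$ be the codeword itself, and let $L_\nu=n_\nu(\log p^e)/q$.

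We use a probability space that is an uncountable product of unit intervals, so that fresh independent randomness is always available. Let $\cW$ be the group of sequences $Y=(Y_\nu)$, where $Y_\nu$ is a random element of $G_\nu$, up to almost sure equality, and $H(Y_\nu)=O(L_\nu)$. Fix a nonprincipal ultrafilter. For $Y\in\cW^m$ put
\[
\rho(Y)=\lim H(Y_\nu)/L_\nu
\]
along it. The $X_j$ are independent elements of $\cW$. For $S\subseteq\mathbb{Z}_K$, put $X_S=\sum_{j\in S}X_j$ and $\rho(S)=\rho(X_S)$.

We write $A\boxplus B$ for a sum of independent copies of $A$ and $B$. Besides $\rho(A)\leq\rho(A\boxplus B)\leq\rho(A)+\rho(B)$, we use two known inequalities. The first is due to Kaimanovich and Vershik \cite{KV}:
\begin{equation}
\label{kv}
\rho(A\boxplus B\boxplus C)+\rho(C)\leq\rho(A\boxplus C)+\rho(B\boxplus C).
\end{equation}
It is the data processing inequality $I(A;A+B+C)\leq I(A;A+C)$. The second is Ruzsa's triangle inequality, in a form where $Y$ and $Y'$ may be dependent \cite{GMT}:
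\begin{equation}
\label{ruzsa}
\rho(Y-Y')+\rho(A)\leq\rho(Y\boxplus A)+\rho(Y'\boxplus A).
\end{equation}
Indeed, if $A$ is independent of $(Y,Y')$, then $H(Y+A,Y'+A)\geq H(Y-Y')+H(A)$.

A \emph{window} is a set of $q$ consecutive users.

\begin{lemma}
\label{window}
Every subset $S$ of a window has $\rho(S)=|S|$. Moreover, $\rho(I_k)=D$ for all $k$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\label{basic}
\rho(\mathbb{Z}_K)\leq q,\qquad\rho(I_k\cup\{k\})-\rho(I_k)\geq1 .
\end{equation}
In the wired case these follow from the size of $G_\nu$ and from Fano's inequality. In the wireless case, the power constraint gives $H(X_{\mathbb{Z}_K})\leq n_\nu\log P_\nu+O(n_\nu)$. The output at receiver $k$ is $X_{I_k\cup\{k\}}$ plus the noise and a bounded rounding error. Given $X_{I_k\cup\{k\}}$, it thus carries only $O(n_\nu)$ bits about the messages. Fano's inequality then gives $I(X_k;X_{I_k\cup\{k\}})\geq(1-o(1))L_\nu$. This proves \eqref{basic}.

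By \eqref{kv} and \eqref{basic}, adding $k$ to any subset of $I_k$ raises $\rho$ by at least $1$. Building $S$ from its last user to its first gives $\rho(S)\geq|S|$. Building the window $[j-D,j]$ in this way gives $\rho(X_j)+D\leq q$. So $\rho(X_j)\leq1$ and $\rho(S)=|S|$. Finally, $D\leq\rho(I_k)\leq q-1$.
\end{proof}

\subsection{Groups of random variables}
\begin{definition}
The \emph{size} of a subgroup $\cS\subseteq\cW^m$ is $\mu(\cS)=\sup_{Y\in\cS}\rho(Y)$. The subgroup is \emph{admissible} if its size is finite and membership of $Y$ in $\cS$ depends only on the laws of the $Y_\nu$.
\end{definition}

Size is an entropic analogue of Hrushovski's coarse dimension \cite{Hr}. Admissible groups are closed under products and intersections. If $\pi$ is an integer matrix and $\cS$ is admissible, then so are $\cS\cap\ker\pi$ and $\pi\cS$. For $\pi\cS$, a variable with the law of $\pi Y$ is lifted by sampling from the conditional law of $Y$ given $\pi Y$.

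\begin{lemma}
\label{additive}
For admissible $\cS$, we have $\mu(\cS)=\mu(\pi\cS)+\mu(\cS\cap\ker\pi)$.
\end{lemma}
\begin{proof}
If $Y\in\cS$ and $Y'\in\cS\cap\ker\pi$, then $Y\boxplus Y'\in\cS$ and $\rho(Y\boxplus Y')\geq\rho(\pi Y)+\rho(Y')$. This gives one inequality. For the other, let $Y'$ be a conditionally independent copy of $Y\in\cS$ given $\pi Y$. Then $Y-Y'\in\cS\cap\ker\pi$, and
\[
H(Y-Y')\geq H(Y\mid Y')=H(Y)-H(\pi Y).\qedhere
\]
\end{proof}

We now discard errors of size zero. Consider the quotients $\cS/\cS'$ of admissible groups, with size $\mu(\cS)-\mu(\cS')$. As morphisms $\cS/\cS'\to\cT/\cT'$, take the homomorphisms whose graphs have admissible preimages in $\cS\times\cT$. By the closure properties above, this category contains kernels, cokernels, finite direct sums and the inverses of its bijective morphisms. It is thus a small abelian category. Lemma \ref{additive}, applied to the two projections of a graph, shows that size is additive in short exact sequences.

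The objects of size zero form a Serre subcategory. Let $\mathcal{A}$ be the quotient abelian category \cite{Ga}. In $\mathcal{A}$, size is still additive, and only zero objects have size zero. In the wireless case, a nonzero integer acts injectively on every admissible group, and so invertibly on every object of $\mathcal{A}$. In the wired case, $p$ acts as zero. Hence the Freyd--Mitchell theorem \cite[Thm.~1.6.1]{We} gives an exact faithful functor from $\mathcal{A}$ to $\F$-vector spaces. We use it to treat objects of $\mathcal{A}$ as vector spaces, possibly of infinite dimension.

\begin{definition}
The \emph{core} of $S\subseteq\mathbb{Z}_K$ is
\[
\cC(S)=\{Y\in\cW:\ \rho(Y\boxplus X_S)=\rho(S)\}.
\]
\end{definition}

\begin{lemma}
\label{core}
Cores have the following properties.
\begin{enumerate}
\item $\cC(S)$ is an admissible group of size at most $\rho(S)$.
\item If $S'\subseteq S$, then $\cC(S')\subseteq\cC(S)$, with equality when $\rho(S')=\rho(S)$.
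\item If $S$ and $S'$ lie in a common window, then $\cC(S)\cap\cC(S')=\cC(S\cap S')$.
\item If $S'\subseteq S$ and an admissible group $\cT\subseteq\cW$ contains $X_{S'}$, then $\mu(\cC(S)+\cT)\leq\mu(\cT)+\rho(S\setminus S')$.
\item $X_i\in\cC([i+u,i+q])$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{kv}, every $Y\in\cC(S)$ and every $A\in\cW$ satisfy
\begin{equation}
\label{absorb}
\rho(Y\boxplus A\boxplus X_S)=\rho(A\boxplus X_S).
\end{equation}

1) Only closure under dependent differences needs proof. Let $Y,Y'\in\cC(S)$, and let $A_m$ be a sum of $m$ independent copies of $Y'$. By \eqref{absorb}, $\rho(A_m)\leq\rho(A_m\boxplus X_S)=\rho(S)$. Apply \eqref{ruzsa} with $A=A_m$, after adding an independent copy of $X_S$ to $Y$. This gives
\[
\rho((Y-Y')\boxplus X_S)\leq\rho(S)+\rho(A_{m+1})-\rho(A_m).
\]
The sequence $\rho(A_m)$ is nondecreasing and bounded. Letting $m\to\infty$ gives $Y-Y'\in\cC(S)$.

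2) The inclusion follows from \eqref{absorb}. If $\rho(S')=\rho(S)$ and $Y\in\cC(S)$, then $\rho(Y\boxplus X_{S'})\leq\rho(Y\boxplus X_S)=\rho(S')$.

3) Let $Y$ lie in both cores. Apply \eqref{kv} to $A=X_{S\setminus S'}$, $B=X_{S'\setminus S}$ and $C=Y\boxplus X_{S\cap S'}$. By Lemma \ref{window},
\[
\rho(C)\leq|S|+|S'|-|S\cup S'|=\rho(S\cap S').
\]

4) Let $Y\in\cC(S)$ and $Y',A\in\cT$. Then $\rho(Y'\boxplus A)\leq\mu(\cT)$. By \eqref{absorb},
\[
\rho(Y\boxplus A)\leq\rho(A\boxplus X_S)\leq\mu(\cT)+\rho(S\setminus S').
\]
Insert these bounds in \eqref{ruzsa} and let $\rho(A)\to\mu(\cT)$.

5) For $k\in[i+1,i+U]$, put $S_k=[i+1,i+q]\setminus\{k\}$. Then $i\notin S_k$ and $S_k\cup\{i\}\subseteq I_k$. By Lemma \ref{window}, $\rho(S_k)=\rho(I_k)$, so $X_i\in\cC(S_k)$. Intersect over $k$, using part 3.
\end{proof}

For $j\in\mathbb{Z}$, let $C_j$ be the object $\cC([j-r,j])$ of $\mathcal{A}$, and let $W=\sum_jC_j$. Note that $C_{j+K}=C_j$.

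\begin{lemma}
\label{skeleton}
In $\mathcal{A}$ we have $\mu(W)\geq q$ and, for all $j$,
\begin{align}
\label{c1}&C_j\subseteq C_{j+u}+\dots+C_{j+q},\\
\label{c2}&C_j\cap C_{j+1}\subseteq C_{j+1+u}+\dots+C_{j+q},\\
\label{c3}&C_j\cap(C_{j-r}+\dots+C_{j-1})\subseteq C_{j-1},\\
\label{c4}&C_j\cap C_{j+1}\cap\dots\cap C_{j+r+1}=0,\\
\label{c5}&\mu\big(C_j/(C_j\cap C_{j-1})\big)\leq1 .
\end{align}
\end{lemma}
\begin{proof}
All parts cited are those of Lemma \ref{core}. Part 5 says that $X_i\in C_{i+q}$. So $W$ contains the sum of the $X_i$ over a window, and $\mu(W)\geq q$.

Part 4 with $S'=S$ shows that $\cC(S)\subseteq\sum_{i\in S}C_{i+q}$ in $\mathcal{A}$. This gives \eqref{c1}. Since $U\geq1$, any $r+2$ consecutive users lie in a window. By part 3, $C_j\cap C_{j+1}=\cC([j+1-r,j])$, which gives \eqref{c2}. Repeated use of part 3 shows that the intersection in \eqref{c4} is $\cC(\emptyset)$, which has size zero.

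Since $D\leq2U$, we have $2r+1\leq q$ and $r\leq U$. Thus $[j-2r,j]$ lies in a window. The sum in \eqref{c3} lies in $\cC([j-2r,j-1])$, which meets $C_j$ in $\cC([j-r,j-1])\subseteq C_{j-1}$. This gives \eqref{c3}.

Finally, let $\cT=\cC(I_j)$. By parts 5 and 2, $\cT$ contains $X_i$ for $i\in[j-U,j-1]$, so it contains $X_{[j-r,j-1]}$. Part 4 gives $\mu(C_j/(C_j\cap\cT))\leq1$. The set $[j-r,j-r+D]\setminus\{j\}$ lies in $I_j$ and has the same value of $\rho$, so its core is $\cT$ by part 2. By part 3, $C_j\cap\cT=\cC([j-r,j-1])\subseteq C_{j-1}$. This gives \eqref{c5}.
\end{proof}

\subsection{Two commuting operators}
We now unroll the ring. Let $M$ be the quotient of $\bigoplus_{j\in\mathbb{Z}}C_j$ in which, for every $j$, the copies of $C_j\cap C_{j+1}$ in the summands $j$ and $j+1$ are identified. Let $M[s,t]$ be the image of the summands $s,\dots,t$.

\begin{lemma}
\label{module}
The space $M$ is nonzero, and
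\begin{equation}
\label{separate}
M[s,t]\cap M[s',t']=0\quad\text{if }s'>t+r .
\end{equation}
Moreover, $M$ is a module over $\F[\xi,\eta]$ on which $w=1-\xi\eta$ is the shift by $K$, and
\begin{equation}
\label{band}
\begin{aligned}
\zeta M[s,t]&\subseteq M[s+u,t+q],\\
\eta M[s,t]&\subseteq M[s,t+T].
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
A relation is a tuple with components $e_j-e_{j-1}$, where $e_j\in C_j\cap C_{j+1}$ and almost all $e_j$ vanish. If it is supported on $s,\dots,t$, then $e_j=0$ unless $s\leq j<t$. Hence $M[s,t]$ is an object of $\mathcal{A}$, and for $s<t$,
\begin{equation}
\label{graded}
M[s,t]/M[s,t-1]\cong C_t/(C_t\cap C_{t-1}).
\end{equation}

Suppose that a tuple supported on $s,\dots,t$ and one supported on $s',\dots,t'$ differ by a relation, where $s'>t+r$. Then $e_t=\dots=e_{s'-1}$, and this element is zero by \eqref{c4}. Each tuple is therefore a relation by itself. This proves \eqref{separate}.

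Summing the components gives a surjection $\sigma:M\to W$, so $M\neq0$. It is injective on every $M[t-r,t]$. Indeed, if the components sum to zero, then \eqref{c3} lets us move the last component into the preceding summand, and we can repeat this.

For $c$ in the summand $j$, let $\zeta c$ be the element of $M[j+u,j+q]$ whose sum is $c$. It exists by \eqref{c1}, and it is unique because $q-u=r$. By \eqref{c2}, the definitions on the summands $j$ and $j+1$ agree on $C_j\cap C_{j+1}$. So $\zeta$ is an operator on $M$ that satisfies \eqref{band}. Its restrictions $M[s,t]\to M[s+u,t+q]$ are morphisms of $\mathcal{A}$, since they are built from inclusions and inverses of isomorphisms.

Let $w$ be the shift by $K$, and let $\xi=1-\zeta$. Then $w$ commutes with $\xi$, and $\sigma\xi=\sigma(1-w)=0$. The operator $\xi$ is injective: if $x=\zeta x$, then $x=\zeta^nx$ for all $n$, and $x=0$ by \eqref{band} and \eqref{separate}. By \eqref{c5} and \eqref{graded}, the object
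\[
M[s,t+K]\,/\,\xi M[s,t+T]
\]
therefore has size at most $K-T=q$. The map $\sigma$ takes it onto $W$, which has size at least $q$. So this map is an isomorphism.

It follows that $(1-w)x\in\xi M[s,t+T]$ for every $x\in M[s,t]$. Define $\eta x$ by $\xi\eta x=(1-w)x$. Then $\eta$ satisfies \eqref{band}. It commutes with $\xi$, because $\xi$ is injective and commutes with $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $R=\F[\xi,\eta]$, and give $\xi$ and $\eta$ the weights $q$ and $T$. Let $F_d\subseteq R$ consist of the polynomials of degree at most $d$, and let
\[
O_d=\{f\in R:\ u\cdot\ord_{K/u}f\geq d\}.
\]
Since $(\zeta,w)$ is the maximal ideal of the point $(1,1)$, the ideal $O_d$ is generated by the $\zeta^iw^k$ with $iu+kK\geq d$.

Fix a nonzero $x\in M[s,t]$, and let $J\subseteq R$ be its annihilator. By \eqref{band}, $F_dx\subseteq M[s,t+d]$, while $O_{d'}x$ comes from the summands $j\geq s+d'$. Put $c=t-s+r+1$. Then \eqref{separate} gives
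\begin{equation}
\label{ideal}
F_d\cap(O_{d+c}+J)\subseteq J\quad\text{for all }d\geq0 .
\end{equation}
In terms of ordinary dimension over $\F$, this implies
\begin{equation}
\label{hilbert}
\dim F_d/(F_d\cap J)\leq\dim R/(O_{d+c}+J).
\end{equation}
If $J=0$, the two sides grow like $d^2/(2qT)$ and $d^2/(2uK)$. This is impossible, since $uK>qT$. So $J\neq0$.

Let $g$ be the greatest common divisor of $J$. Coprime polynomials in two variables generate an ideal of finite codimension, so $(g)/J$ has finite dimension. For large $e$, the elements $x,w^ex,w^{2e}x,\dots$ are linearly independent by \eqref{separate}. Hence $R/J$ has infinite dimension, and $g$ is not constant. Also $w\nmid g$. Otherwise, since $w$ is invertible on $M$, we would have $J=wJ$ and so $J=0$.

Replacing $J$ by $(g)$ changes each side of \eqref{hilbert} by $O(1)$. Let $g$ have degree $\delta$, attained at the monomial $\xi^i\eta^j$. The left side then counts the monomials of degree at most $d$ that are not divisible by $\xi^i\eta^j$. It equals
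\[
\frac{id}{T}+\frac{jd}{q}+O(1)=\frac{\delta d}{qT}+O(1).
\]
In the same way, using a monomial $\zeta^{i'}w^{k'}$ of lowest order in $g$, the right side equals
\[
\frac{i'd}{K}+\frac{k'd}{u}+O(1)=\frac{d}{K}\ord_{K/u}g+O(1).
\]
Therefore
\[
\ord_{K/u}g\geq\frac{K\delta}{qT}=\frac\delta q+\frac\delta T .
\]
The exponents of $g(\xi,1/\xi)$ lie between $-\delta/T$ and $\delta/q$. By \eqref{width}, both extremes occur. So $a=\delta/q$ and $b=\delta/T$ are positive integers, and $g$ has type $(a,b;K/u)$.
\end{proof}

\begin{remark}
The wireless converse also holds if the gains are drawn independently from a common distribution on the allowed set and the error probability is averaged over them. Indeed, setting $h_{kj}=h_j$ with independent $h_j$ leaves the law of the gains at each receiver unchanged. Some realization of the $h_j$ then has small total error probability, and it can be absorbed into the codewords.
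\end{remark}

\section{Properties of $\DoF(K,D,U)$}
\label{sec5}
\begin{proof}[Proof of Theorem \ref{main}]
If \eqref{condA} holds, apply Theorem \ref{surplus} and \eqref{outer}. So assume $uK>qT$, and put $\kappa=K/u\geq2$. Every pair of positive integers with $a/b=T/q$ satisfies $\kappa ab<(a+b)^2$ and
\[
\frac{\Phi(a,b)}{\gcd(a,b)^2}=\frac{K^2-NqT}{\gamma^2}.
\]
By Theorem \ref{class}, a polynomial of type $(a,b;\kappa)$ exists in characteristic zero exactly when \eqref{condB} holds. If it holds, Lemma \ref{exact} and \eqref{outer} give $\DoF=1/q$.

Suppose that \eqref{condB} fails too. If $K\geq2q$, then $u>qT/K\geq q/2$, which means $D\leq2U$. So $D\leq2U$ under either hypothesis. If $U=0$, then $D=0$, $N=K$ and \eqref{condB} holds. Hence $U\geq1$, and Theorem \ref{converse} shows that $\DoF\neq1/q$.
\end{proof}

\begin{example}
For $(K,D,U)=(17,5,1)$, the rate found in \cite{VR2} is $R_{airm}=6.375$. Here \eqref{condA} reads $68\geq36$, so the DoF is exactly $1/6$.

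Table I of \cite{VR2} treats $K=37$ and $1\leq U\leq D\leq8$, and $R_{airm}>D+1$ in every entry. Condition \eqref{condB} holds in none of these cases. By Theorem \ref{main}, the DoF is less than $1/(D+1)$ when $U=D$ and when $(D,U)$ is $(6,5)$, $(7,6)$, $(8,6)$ or $(8,7)$. It equals $1/(D+1)$ in all the other entries.
\end{example}

\begin{example}
\label{fano}
Let $(K,D,U)=(7,2,1)$. Then $N=3$, $\gamma=1$ and $K^2-NqT=13$. Both conditions fail, so $\DoF<1/3$.

Let $\alpha\in\mathrm{GF}(8)$ satisfy $1+\alpha^2+\alpha^3=0$, and regard $V_j=\alpha^j$ as a vector in $\mathrm{GF}(2)^3$. Then $V_{k-1}=V_{k+1}+V_{k+2}$, and $V_k$ is outside the span of these three vectors. So the index coding capacity is $1/3$, as is the wired capacity in characteristic two.

In odd characteristic, the wired capacity is less than $1/3$. To see this, consider
\[
f=(\eta-3+3\xi-\xi^2)(\xi+\eta-2)^2+w^2 .
\]
The two brackets equal $(\zeta^3-w)/\xi$ and $(\zeta^2-w)/\xi$, so $f\in O_{14}$. The degree of $f$ is $13$, and its leading form is $-2\xi^3\eta$. If the capacity were $1/3$, then \eqref{ideal} would put a power of $f$ in $J$. The leading form of $g$ would then be a monomial, but it contains both $\xi^a$ and $\eta^b$.
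\end{example}

Table \ref{table1} gives the complete list of ring sizes for several pairs with $D\leq2U$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$D$&$U$&$K$ from \eqref{condA}&Further $K$ from \eqref{condB}\\
\hline
2&1&$K\geq9$&6, 8\\ \hline
3&2&$K\geq16$&8, 12, 15\\ \hline
4&2&$K\geq13$&10, 12\\ \hline
4&3&$K\geq25$&10, 15, 20, 24\\ \hline
5&3&$K\geq18$&12, 16\\ \hline
5&4&$K\geq36$&12, 18, 24, 30, 35\\ \hline
6&3&$K\geq17$&14, 16\\ \hline
6&4&$K\geq25$&14, 21\\ \hline
\end{tabular}
\vspace{5pt}
\caption{All $K\geq D+U+2$ with $\DoF(K,D,U)=1/(D+1)$.}
\label{table1}
\end{table}

\section{Discussion}
\label{sec6}
For $K\geq2(D+1)$ or $D\leq2U$, we have determined exactly when the wireless SNI network has $1/(D+1)$ degrees of freedom per user. Three questions remain open.

First, the converse is not proved when both $K<2(D+1)$ and $D>2U$. Theorem \ref{class} still applies there, but the proofs of \eqref{c3} and \eqref{c5} do not.

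Second, when the outer bound is not met, we do not determine the DoF. The proof passes to a limit and gives no explicit value for the loss.

Third, the converse uses the addition performed by the channel, so it does not bound general index codes. Example \ref{fano} shows that the corresponding list for index coding is strictly longer.

\end{document}
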